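# Joint confidence bands for exponentially many weakly monotone trends under nonstationary dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct joint simultaneous confidence bands (SCBs), centred at the monotone rearrangement estimator, for the trends of a $p$-dimensional nonstationary time series. The bootstrap theorem of Luo and Wu (2023) needs slopes bounded away from zero and a dimension that is a small power of the sample size $n$. We remove the slope condition and allow $\log p$ to grow like a power of $n$. Our bootstrap approximates the law of the maximal deviation at a polynomial rate, uniformly over all smooth nondecreasing trends. The band is always asymptotically valid after adding a vanishing margin, and always asymptotically exact after a vanishing randomization. An anti-concentration inequality for rearranged Gaussian processes shows that neither correction is needed when the maximal deviation exceeds an explicit threshold. In particular, once $p$ exceeds a fixed power of the inverse bandwidth, the uncorrected band on $[0,1]$ is asymptotically exact for all such trends, whatever their flat parts. The constant in the threshold is sharp: below it, the coverage of the uncorrected band can tend to zero.

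## 1 Introduction

Monotone trends are a natural model for panels of climate and environmental records. Such panels may contain more series than time points, and some series may stay level for long periods. Joint inference should accommodate both features, as well as dependent and nonstationary noise.

The closest earlier work is Luo and Wu (2023). Their Proposition 4.1 and Theorem 4.1 give asymptotically exact joint SCBs around the rearrangement estimator of Dette, Neumeyer and Pilz (2006). They linearize the rearrangement, which requires $m_k'\ge M>0$, and then apply the coupling of Mies and Steland (2023). Their Remark 4.4 verifies the conditions for $p$ slightly below $(nh^6)^{1/7}$. As their bandwidth satisfies $nh^7\to0$, this is $o(n^{1/49})$, and faster growth is left open. To handle flat parts, they add a small cubic drift to the data and subtract it afterwards. This requires extra smoothness and a condition on the zeros of $m_k'$, and it keeps the restriction on $p$.

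In this paper we dispense with linearization. We sort inside every bootstrap replication and analyse the resulting non-convex statistic directly. Table 1 summarizes the gains.

**Table 1.** Comparison with the main theorem of Luo and Wu (2023).

| | Luo and Wu | This paper |
|---|---|---|
| Trends | slopes at least $M>0$ | nondecreasing |
| Dimension | small power of $n$ | $\log p$ up to a power of $n$ |
| Dependence | geometric decay, whole vector | polynomial decay, coordinatewise |
| Tails | sub-exponential | finitely many moments for polynomial $p$ |
| Nonstationarity | bounded variation in time | no regularity in time |
| Largest eigenvalue | bounded | unrestricted |
| Time span | random proper subinterval | any given subset of $[0,1]$ |

Several other approaches allow weak monotonicity. Dümbgen (2003) gives multiscale bands with guaranteed coverage, and Freyberger and Reeves (2018) obtain uniformly valid bands by inverting tests. Chernozhukov, Fernández-Val and Galichon (2009) rearrange an unconstrained band. That band is conservative in general, and it keeps its width if the width is constant. Taking monotone envelopes of an unconstrained band preserves coverage, but does not centre the band at the rearranged estimator. Limit theory for rearrangements is developed by Anevski and Fougères (2019) and, for a flat target, by Dette, Kroll and Volgushev (2026). Our question is calibration that is uniform over flat, steep and intermediate trends in high dimension. To our knowledge it has not been answered before.

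Gaussian approximations over rectangles are available for high-dimensional time series; see Bai et al. (2024) and, for optimal rates under stationarity, Jirak, Peer and Wu (2026). They suit steep trends, for which sorting has no effect. Near a flat part, however, the coverage event involves order statistics of all ranks and is not a rectangle. Ding et al. (2025) treat top order statistics. The anti-concentration bound of Peccati and Turchi (2021) for min–max statistics grows linearly in the number of terms of the minimum, which is too large here.

Our main technical contribution is the anti-concentration inequality in Proposition 4.2. Several other ingredients are borrowed.

- The block multipliers are those of Mies and Steland (2023) and Luo and Wu (2023).
- The oversmoothed pilot follows Härdle and Marron (1991), and the small additive margin resembles that of Andrews and Shi (2013).
- The interpolation argument follows Chernozhukov, Chetverikov and Kato (2013). We apply it to a rearrangement with a logistic kernel, a smoothing also used for top-$k$ selection (Amos, Koltun and Kolter 2019).
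- Bounding a density by integration by parts along a localized vector field is a device of Malliavin calculus (Nualart 2006).

Section 2 fixes notation and Section 3 defines the estimator. Section 4 contains the assumptions, the Gaussian results and the bootstrap theorems. Section 5 shows that the threshold is sharp, and Section 6 discusses what remains open. The proofs are in Appendix A.

## 2 Notation

For an array $v$, let $|v|_\infty$ be its largest absolute entry. The sorted entries of $v\in\mathbb R^n$ are $v_{(1)}\le\dots\le v_{(n)}$. We write $\|\cdot\|_q$ for the $\mathcal L^q$ norm and $q_u(U)$ for the lower $u$-quantile of $U$. The Wasserstein distance between the laws of two real random variables is
$$d_W(U,U')=\sup_{\phi\ 1\text{-Lipschitz}}|\mathbb E\phi(U)-\mathbb E\phi(U')|=\int|\mathbb P(U\le x)-\mathbb P(U'\le x)|\,dx .$$
We write $\mathbb P^*$ and $d_W^*$ when the law of a bootstrap variable is taken conditionally on the data.

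Throughout, $t_i=i/n$, $\nu=nh$ and $\lambda=\log(np)$. Constants $c,C>0$ depend only on the constants $C_0,s$ below and, where they are assumed, on $\underline\Lambda,\Lambda$. The trends, the error law, $p$ and all tuning parameters may depend on $n$. Limit statements are therefore uniform over the models that satisfy their hypotheses.

## 3 Monotone estimator via rearrangement

We observe
$$y_{i,k}=m_k(t_i)+e_{i,k},\qquad i=1,\dots,n,\quad k=1,\dots,p .$$
Let $\tilde m_k^h(t)=\sum_iW_i^h(t)y_{i,k}$ be a linear smoother with bandwidth $h$. Let $\mathbb K$ be the distribution function of a symmetric density on $[-1,1]$. The rearrangement estimator is
$$\hat m_k(t)=\inf\Big\{y:\ \frac1n\sum_{l=1}^n\mathbb K\Big(\frac{y-\tilde m^h_k(t_l)}{h_d}\Big)\ge t\Big\},\qquad 0<t\le1,$$
with $\hat m_k(0)=\hat m_k(0+)$. We allow $h_d=0$, which means plain sorting.

Put $j(t)=\max(1,\lceil nt\rceil)$. The average above lies between the empirical distribution function of the $\tilde m_k^h(t_l)$ at $y-h_d$ and at $y+h_d$. Hence $\hat m_k(t)$ is within $h_d$ of the $j(t)$-th smallest of these values.

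For a nonempty deterministic set $\mathcal T\subset[0,1]$, define
$$T=\sqrt\nu\,\max_{k\le p}\sup_{t\in\mathcal T}|\hat m_k(t)-m_k(t)| .$$
The joint bands $\hat m_k\pm x/\sqrt\nu$ cover all trends on $\mathcal T$ exactly when $T\le x$.

Let $J=\{j(t):t\in\mathcal T\}$ and $\mu_{k,l}=\sqrt\nu\,m_k(t_l)$. For $z\in\mathbb R^{p\times n}$ with rows $z_k$, set
$$F_\mu(z)=\max_{k\le p}\max_{j\in J}\big|(\mu_k+z_k)_{(j)}-\mu_{k,j}\big| .$$
Sorting is a contraction for $|\cdot|_\infty$, so
$$|F_\mu(z)-F_{\mu'}(z')|\le2|\mu-\mu'|_\infty+|z-z'|_\infty .\tag{3.1}$$

## 4 Joint SCBs for high-dimensional weakly monotone trends

### 4.1 Assumptions on the trends and the time series

**(A)** Each $m_k$ is nondecreasing and $C_0$-Lipschitz. For some $s\ge1$, its derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $C_0$.

The errors are centred and have the form $e_{i,k}=G_{i,k}(\dots,\varepsilon_{i-1},\varepsilon_i)$, with i.i.d. $\varepsilon_j$ and arbitrary measurable $G_{i,k}$. Let $e_{i,k}^{(j)}$ be obtained by replacing $\varepsilon_j$ with an independent copy. Following Wu (2005), put $\delta(d)=\max_{i,k}\|e_{i,k}-e_{i,k}^{(i-d)}\|_q$, which vanishes for $d<0$.

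For an integer window size $L$, let $I_i=\{i-L+1,\dots,i\}$ if $i\ge L$, and $I_i=I_L$ otherwise. Set $S_{i,k}=L^{-1/2}\sum_{r\in I_i}e_{r,k}$, and let $\Sigma_i$ be the covariance matrix of $(S_{i,k})_{k\le p}$.

**(B1)** For some $q\ge4$, $D\ge1$ and $\gamma\in(0,1]$, we have $\sum_{d\ge0}(1+d)^\gamma\delta(d)\le D$. Both $q$ and $D$ may depend on $n$.

**(B2)** The diagonal entries of every $\Sigma_i$ lie in $[\underline\Lambda,\Lambda]\subset(0,\infty)$.

**(B3)** The smallest eigenvalue of every $\Sigma_i$ is at least $\underline\Lambda$.

Conditions (B2) and (B3) are needed only for anti-concentration.

Let $b$ be a pilot bandwidth. Put $\Xi=D\sqrt q\,(np)^{2/q}$, so that $\Xi^2\ge qe^{4\lambda/q}\ge\lambda$. Our approximation rate is
$$\rho_n=\Xi^3\big\{L^{-\gamma/2}+(L/\nu)^{1/6}\big\}+\Xi\sqrt{h/b}+\sqrt\nu\,(b^s+h_d).\tag{4.1}$$

**(C1)** For $h'\in\{h,b\}$ and $t\in[0,1]$, the weights $W_i^{h'}(t)$ reproduce polynomials of degree less than $s$ and vanish when $|t_i-t|>h'$. Moreover,
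$$|W_i^{h'}(t)|\le\frac{C_0}{nh'},\qquad |W_i^{h'}(t)-W_{i'}^{h'}(t')|\le C_0\frac{|t_i-t_{i'}|+|t-t'|}{nh'^2}.$$

**(C2)** $1\le L\le\nu$, $h\le b\le1/8$ and $\rho_n\le1$.

Local polynomials of degree $\lceil s\rceil-1$ with the Epanechnikov kernel satisfy (C1) for large $nh$ (cf. Tsybakov 2009, Section 1.6). The jackknife smoother of Luo and Wu satisfies it with $s=2$. Unlike them, we take $\sqrt\nu h_d$ small, because a constant trend suffers a rearrangement bias of order $h_d$.

**Remark 4.1 (dimension).** Suppose that the errors are uniformly sub-exponential and $\|e_{i,k}-e_{i,k}^{(i-d)}\|_2=O(n\chi^d)$ for some $\chi<1$. Take $q=\max(4,\lambda)$ and $\gamma=1$. The inequality $\mathbb E|U|^q\le\|U\|_2\|U\|_{2q-2}^{q-1}$ gives $\delta(d)=O(q\chi^{d/q})$. Hence $D=O(q^3)$ and $\Xi=O(\lambda^{7/2})$.

For $s=3$, $b=n^{-1/7}$, $L=\lceil\nu^{1/4}\rceil$ and $h_d\le n^{-3/7}$, we obtain
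$$\rho_n=O\big(\lambda^{21/2}\{\nu^{-1/8}+(nh^7)^{1/14}\}\big).$$
So for $h=n^{-a}$ with $1/7<a<1$, all rate conditions below hold with $\log p$ as large as a small power of $n$. If instead $q$ and $D$ are fixed, they hold for any polynomial growth of $p$, provided $q$ is large enough.

### 4.2 Gaussian approximation and anti-concentration

Put $w_{il}=\sqrt\nu\,W_i^h(t_l)$. With independent vectors $V_i\sim N(0,\Sigma_i)$, define
$$Z_{k,l}=\sum_iw_{il}V_{i,k},\qquad T^G=F_\mu(Z).$$

**Proposition 4.1.** Under (A), (B1), (C1) and (C2), $d_W(T,T^G)\le C\rho_n$.

To deduce exact coverage we must know that $T^G$ does not concentrate on very short intervals. Nazarov's inequality does not apply, since $F_\mu$ is not convex. Define
$$\bar\sigma^2=\max_k\max_{l:\,2h\le t_l\le1-2h}\operatorname{Var}(Z_{k,l}),\qquad x_n^\star=\bar\sigma\sqrt{2\log(1/h)},$$
$$R(x)=\lambda+h^{-1}\exp\{-x^2/(2\bar\sigma^2)\}.$$

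**Proposition 4.2.** Assume (B2), (B3), (C1) and (C2). For every array $\mu$ with nondecreasing rows, every $J$, and all $x\ge0$ and $\epsilon>0$,
$$\mathbb P\{x<F_\mu(Z)<x+\epsilon\}\le C\epsilon\,\lambda^{7/2}R(x)^2 .$$

In particular, above $x_n^\star$ the density of $T^G$ is at most $C\lambda^{11/2}$, whatever the trends are.

### 4.3 Bootstrap algorithm for joint SCBs

**Algorithm 1.** The inputs are the data, a level $\alpha$, the parameters $h,b,h_d,L$, and a margin $\eta\ge0$.

1. Compute $\hat m_k$ and the residual sums $\hat S_{i,k}=L^{-1/2}\sum_{r\in I_i}\{y_{r,k}-\tilde m_k^h(t_r)\}$.
2. Let $\check\mu_{k,1}\le\dots\le\check\mu_{k,n}$ be the sorted values of $\sqrt\nu\,\tilde m_k^b(t_l)$, $l\le n$.
3. Draw i.i.d. standard normal $g_1,\dots,g_n$. Set $Z^*_{k,l}=\sum_iw_{il}g_i\hat S_{i,k}$ and $T^*=F_{\check\mu}(Z^*)$.
4. Let $\hat q$ be the $(1-\alpha)$-quantile of $T^*$ given the data. Output the bands $\hat m_k(t)\pm(\hat q+\eta)/\sqrt\nu$ for $t\in\mathcal T$ and $k\le p$.

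The first theorem needs no lower bound on slopes or variances.

**Theorem 4.1.** Under (A), (B1), (C1) and (C2),
$$\mathbb E\,d_W^*(T^*,T)\le C\rho_n .\tag{4.2}$$
Moreover, let $\eta>0$ and $\epsilon=\sqrt{\rho_n/\eta}<\min(\alpha,1-\alpha)$.

(i) We have $\mathbb P(T\le\hat q+\eta)\ge1-\alpha-C\epsilon$. With probability at least $1-C\epsilon$,
$$q_{1-\alpha-\epsilon}(T)-\eta\le\hat q\le q_{1-\alpha+\epsilon}(T)+\eta .$$

(ii) Let $U,U^*$ be uniform on $[-1,1]$ and independent of everything else. Let $\hat q^\eta$ be the $(1-\alpha)$-quantile of $T^*+\eta U^*$ given the data. Then $\hat q^\eta-\eta U$ is within $2\eta$ of $\hat q$, and
$$|\mathbb P(T\le\hat q^\eta-\eta U)-(1-\alpha)|\le C\epsilon .$$

The second theorem gives exact coverage without randomization, and it permits $\eta=0$.

**Theorem 4.2.** Assume (A), (B1), (B2), (C1), (C2) and $h\to0$. Suppose that one of the following holds.

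(a) $\sqrt\lambda(\rho_n+\eta)\to0$, and $m_k'\ge C_1\sqrt{\lambda/(nh^3)}$ almost everywhere for all $k$, where $C_1$ is a sufficiently large constant.

(b) Condition (B3) holds, $\lambda^{11/2}(\rho_n+\eta)\le n^{-\epsilon_0}$ for a fixed $\epsilon_0\in(0,1)$, and
$$\mathbb P(T^G>\kappa x_n^\star)\to1\quad\text{for every fixed }\kappa<1 .\tag{4.3}$$

Then
$$\sup_x|\mathbb P(T\le x)-\mathbb P^*(T^*\le x)|\to_p0\qquad\text{and}\qquad\mathbb P(T\le\hat q+\eta)\to1-\alpha .$$
Under (B3), each of the following implies (4.3).

(b1) $1\in\mathcal T$ and $p\ge h^{-\bar\sigma^2/\underline\sigma^2}$, where $\underline\sigma^2=\underline\Lambda\sum_iw_{in}^2$.

(b2) $nh^3/\log n\to\infty$, and there are a fixed nondegenerate interval $I\subset\mathcal T$, a fixed $M>0$ and an index $k=k_n$ such that $m_k'\ge M$ on $I$ and $\min_{t_l\in I}\operatorname{Var}(Z_{k,l})\ge(1-o(1))\bar\sigma^2$.

**Remark 4.2.** The exponent in (b1) is bounded, and (b1) places no condition on the trends. For stationary errors and local polynomial weights, (b2) asks only that one series of maximal variance has positive slope on some interval. It allows $p=1$.

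**Remark 4.3 (relation to Luo and Wu).** Their error assumptions imply those of Remark 4.1. They also imply (B2) and (B3) for their window size $L$, as follows.

Let $\Theta(p)$ be their moment factor. Freezing the time argument changes the sum of the lag-$d$ covariances in a window by $O(\Theta(p)^2\min(d,L\chi^d))$ in operator norm. So $\Sigma_i$ is within $O(\Theta(p)^2L^{-1}\log^2n)$ of an average of their long-run covariance matrices. Their rate condition forces $\Theta(p)^2/L=o(h)$, so this error vanishes.

Their rate condition also forces $L/\nu=o(h^2)$. Thus case (a), with local quadratic weights and a common bandwidth, covers their model, up to a power of $\log n$ in the condition $nh^7\to0$.

## 5 Sharpness of the threshold

The level $x_n^\star$ in (4.3) cannot be replaced by any smaller multiple of it.

**Proposition 5.1.** Fix $\kappa\in(0,1)$ and $\max(\kappa^2,1/2)<\varsigma<1$. Let $p=1$ and $m_1\equiv0$, with i.i.d. $N(0,1)$ errors. Use local constant Epanechnikov weights and
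$$h=n^{-1/2},\quad b=h^\varsigma,\quad L=\lfloor n^{1/8}\rfloor,\quad h_d=0,\quad\mathcal T=[h^{\kappa^2},1-h^{\kappa^2}].$$
For large $n$ all assumptions of Section 4.1 hold, and $\rho_n$ decays polynomially. Moreover, $T^G/x_n^\star\to_p\kappa$, and
$$\mathbb P(T\le\hat q+\eta)\to0\quad\text{whenever }\eta=o(\sqrt{h/b}).$$

So the margin in Theorem 4.1(i) cannot be dropped in general.

The example also shows the gain in width. With $\eta=\sqrt{\rho_n}$, our band is asymptotically valid and has half-width $(\kappa+o_p(1))x_n^\star/\sqrt\nu$. The set $\mathcal T$ contains of order $1/h$ points at which $\tilde m_1^h$ is independent. Hence a valid unconstrained band of constant width, and so its rearrangement, needs half-width at least $(1-o(1))x_n^\star/\sqrt\nu$. The ratio $\kappa$ can be arbitrarily small.

## 6 Discussion and future work

Joint bands around the rearrangement estimator can be calibrated without strict monotonicity and in exponentially high dimension. We have not optimized the powers of $\lambda$, and the admissible exponent for $\log p$ is small. When neither case of Theorem 4.2 applies, we obtain exactness only through randomization. A deterministic refinement for that case, and a data-driven choice of $b$ and $\eta$, remain open.

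## A Proofs

Put $\tau=\sqrt{L/\nu}$, and write $a=(k,l)$ for a generic coordinate. By (C1), $w_{il}=0$ for $|i-l|>\nu$, and
$$\sum_iw_{il}=\sqrt\nu,\qquad|w_{il}|\le\frac C{\sqrt\nu},\qquad|w_{il}-w_{i'l'}|\le C\frac{|i-i'|+|l-l'|}{\nu^{3/2}} .\tag{A.1}$$
It follows that $1/3\le\sum_iw_{il}^2\le C$. Under (B2), therefore, $c\le\operatorname{Var}(Z_{k,l})\le C$. Gaussian tail bounds then give, with probability at least $1-n^{-2}$,
$$|Z|_\infty\le C\sqrt\lambda,\qquad\max_{k,l}|Z_{k,l+1}-Z_{k,l}|\le C\sqrt\lambda/\nu .\tag{A.2}$$

Let $\mathcal P_j=\mathbb E(\cdot\mid\varepsilon_j,\varepsilon_{j+1},\dots)-\mathbb E(\cdot\mid\varepsilon_{j+1},\dots)$. Then $e_{i,k}=\sum_{j\le i}\mathcal P_je_{i,k}$ and $\|\mathcal P_je_{i,k}\|_q\le\delta(i-j)$.

Martingale differences $d_j$ satisfy $\|\sum_jd_j\|_r^2\le(r-1)\sum_j\|d_j\|_r^2$ for $r\ge2$ (Rio 2009). Together with the Cauchy–Schwarz inequality, this gives, for $2\le r\le q$,
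$$\Big\|\sum_ic_ie_{i,k}\Big\|_r^2\le r\sum_j\Big(\sum_i|c_i|\delta(i-j)\Big)^2\le rD^2\sum_ic_i^2 .\tag{A.3}$$
We bound the expected maximum of $N$ variables by $N^{1/r}$ times their largest $\mathcal L^r$ norm. For $X_{k,l}=\sum_iw_{il}e_{i,k}$ this yields $\mathbb E|X|_\infty\le C\Xi$.

### A.1 Proofs of main results

#### Proof of Proposition 4.1

By (A), (C1) and Taylor's formula, $\sqrt\nu\,\tilde m_k^h(t_l)=\mu_{k,l}+X_{k,l}+O(\sqrt\nu h^s)$. Hence
$$|T-F_\mu(X)|\le C\sqrt\nu(h_d+h^s+n^{-1})\le C\rho_n .$$

*Step 1: independent blocks.* Split $\{1,\dots,n\}$ into consecutive blocks $B_u$ of length $L$, the last possibly shorter. Let $r(i)\in\{1,\dots,L\}$ be the position of $i$ in its block. Define
$$\xi_{u,a}=\sum_{i\in B_u}w_{il}\,\mathbb E(e_{i,k}\mid\varepsilon_j,\ j\in B_u),\qquad Y=\sum_u\xi_u .$$
The $\xi_u$ are independent. The sum $Y_a$ is obtained from $X_a=\sum_{i,j}w_{il}\mathcal P_je_{i,k}$ by deleting the terms with $i-j\ge r(i)$.

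Each position occurs at most $4\nu/L$ times among the $i$ with $|i-l|\le\nu$. Therefore
$$\frac1\nu\sum_{i:|i-l|\le\nu}\ \sum_{d\ge r(i)}\delta(d)\le\frac4L\sum_d\delta(d)\min(d,L)\le4DL^{-\gamma}.\tag{A.4}$$
The argument for (A.3) now gives $\|X_a-Y_a\|_q^2\le CqD^2L^{-\gamma}$, so $\mathbb E|X-Y|_\infty\le C\Xi L^{-\gamma/2}$.

By orthogonality of the projections,
$$\operatorname{Cov}(X_a,X_{a'})=\sum_{i,i',j}w_{il}w_{i'l'}\,\mathbb E(\mathcal P_je_{i,k}\,\mathcal P_je_{i',k'}).$$
The covariance of $Y$ omits the terms with $i-j\ge r(i)$ or $i'-j\ge r(i')$. By (A.4), these total at most $CD^2L^{-\gamma}$. With $\Gamma=\operatorname{Cov}(Z)$, Lemma A.3 gives
$$|\operatorname{Cov}(Y)-\Gamma|_\infty\le CD^2(L^{-\gamma}+\tau^2).\tag{A.5}$$

*Step 2: Gaussian replacement.* By (A.3) and Jensen's inequality, $\|\xi_{u,a}\|_r\le C_2\sqrt rD\tau$ for $2\le r\le q$. For each $a$, at most $C\tau^{-2}$ of the $\xi_{u,a}$ are nonzero. Thus $\sum_u\mathbb E|\xi_{u,a}|^3\le CD^3\tau$.

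Take $\beta=(2C_2\Xi\tau^{1/3})^{-1}$. Then $\beta\|\xi_{u,a}\|_q\le(np)^{-2/q}/2$. There are at most $n^2p$ pairs $(u,a)$, so $\sum_u\mathbb E(\beta|\xi_u|_\infty)^q\le2^{-q}$.

Both parts of Lemma A.4, with (A.5), now give
$$d_W(F_\mu(Y),T^G)\le C\Xi^3\tau^{1/3}+C\sqrt\lambda D(L^{-\gamma/2}+\tau)\le C\rho_n .$$
Combining the bounds by (3.1) completes the proof. ∎

#### Proof of Proposition 4.2

Put $\theta=\lambda^{-1/2}$. Since $R$ is decreasing, it suffices to treat $\epsilon\le\theta$.

Let $F_k^+=\max_{j\in J}\{(\mu_k+Z_k)_{(j)}-\mu_{k,j}\}$. We bound $\mathbb P(x<\max_kF_k^+<x+\epsilon)$. Negative deviations are handled by reversing time and changing signs, and the two bounds are then added.

*Step 1: cells and active indices.* Partition $\{1,\dots,n\}$ into intervals, called cells, with between $\nu$ and $4\nu$ elements. If $w_{il}\ne0$, then $i$ and $l$ lie in the same cell or in adjacent cells.

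Fix $k$, write $f=\mu_k+Z_k$, and set
$$d_l=\min_{j\in J}\max\big\{|f_{(j)}-\mu_{k,j}-x|,\ |f_l-\mu_{k,j}-x|\big\}.$$
Call $l$ *active* if $d_l<2\theta$. Let $A_k$ be the number of cells that contain an active index. Lemma A.1 and the bound $A_k\le n$ give
$$\big\|\max_kA_k\big\|_2\le C\lambda^3R(x)^2 .\tag{A.6}$$

*Step 2: a vector field.* By (B3) we may write $V_{i,k}=V'_{i,k}+\underline\Lambda^{1/2}\zeta_{i,k}$. Here the $\zeta_{i,k}$ are i.i.d. standard normal and independent of the centred Gaussian array $V'$. Condition on everything except $\zeta=(\zeta_{i,k})_{i\le n}$. Then $f$ is an affine function of $\zeta$.

For a cell $\mathcal C$, let $\mathcal C^+$ be its union with its neighbours. Define
$$\chi_{\mathcal C}=\max_{l\in\mathcal C^+}\min\{1,(2-d_l/\theta)_+\},\qquad v_i(\zeta)=(\underline\Lambda\nu)^{-1/2}\chi_{\mathcal C}\quad\text{for }i\in\mathcal C .$$
Each $\chi_{\mathcal C}$ is $\theta^{-1}$-Lipschitz in $f$ for the maximum norm. At most $3A_k$ of them are nonzero.

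Suppose that $x<F_k^+<x+\epsilon$. Let $j$ be any maximizer in $F_k^+$, and let $l$ be any index with $f_l=f_{(j)}$. Then $d_l<\theta$, so $\chi_{\mathcal C}=1$ for the cell of $l$ and for its neighbours. The derivative of $f_l$ in the direction $v$ is therefore $\nu^{-1/2}\sum_iw_{il}=1$.

This holds for all such $j$ and $l$. Hence $\langle\nabla F_k^+,v\rangle=1$ almost everywhere on $\{x<F_k^+<x+\epsilon\}$.

*Step 3: integration by parts.* Let $\phi(y)=\min\{1,(y-x)_+/\epsilon\}$ and $\mathcal D_k=\langle\zeta,v\rangle-\operatorname{div}v$. Both $\phi(F_k^+)$ and $v$ are bounded and Lipschitz in $\zeta$. Gaussian integration by parts gives
$$\mathbb P_\zeta(x<F_k^+<x+\epsilon)=\epsilon\,\mathbb E_\zeta\langle\nabla\phi(F_k^+),v\rangle=\epsilon\,\mathbb E_\zeta[\phi(F_k^+)\mathcal D_k]\le\epsilon\,\mathbb E_\zeta[1\{F_k^+>x\}|\mathcal D_k|].\tag{A.7}$$
Explicitly,
$$\mathcal D_k=(\underline\Lambda\nu)^{-1/2}\sum_{\mathcal C}\Big(\chi_{\mathcal C}\sum_{i\in\mathcal C}\zeta_{i,k}-\sum_{i\in\mathcal C}\partial_i\chi_{\mathcal C}\Big).$$
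Moving $\zeta$ along the indicator of $\mathcal C$ moves each $f_l$ at speed at most $C\sqrt\nu$. So $|\sum_{i\in\mathcal C}\partial_i\chi_{\mathcal C}|\le C\sqrt{\nu\lambda}$. This derivative vanishes almost everywhere on $\{\chi_{\mathcal C}=0\}$. Therefore
$$|\mathcal D_k|\le C(\bar\zeta+\sqrt\lambda)A_k,\qquad\text{where }\ \bar\zeta=\nu^{-1/2}\max_{k,\mathcal C}\Big|\sum_{i\in\mathcal C}\zeta_{i,k}\Big|\ \text{ and }\ \|\bar\zeta\|_2\le C\sqrt\lambda .$$

*Step 4: summing over the series.* The event $E_k=\{F_{k'}^+\le x\text{ for all }k'<k\}$ does not depend on $(\zeta_{i,k})_i$. The events $E_k\cap\{F_k^+>x\}$ are disjoint. Multiply (A.7) by $1_{E_k}$, take expectations and sum over $k$. This gives
$$\mathbb P\big(x<\max_kF_k^+<x+\epsilon\big)\le\epsilon\,\mathbb E\max_k|\mathcal D_k|\le C\epsilon\lambda^{7/2}R(x)^2,$$
by (A.6) and the Cauchy–Schwarz inequality. ∎

#### Proof of Theorem 4.1

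The rows of $\mu$ are sorted, so sorting the pilot does not increase its error. By (A.3),
$$\mathbb E|\check\mu-\mu|_\infty\le C(\Xi\sqrt{h/b}+\sqrt\nu b^s).$$

Let $Z^\circ_{k,l}=\sum_iw_{il}g_iS_{i,k}$. Since $\sqrt\nu h^s\le1$,
$$\max_{i,k}|\hat S_{i,k}-S_{i,k}|\le C\tau(|X|_\infty+1).\tag{A.8}$$
The Gaussian maximal inequality, applied conditionally, yields $\mathbb E|Z^*-Z^\circ|_\infty\le C\sqrt\lambda\,\tau\,\Xi$. By (3.1), $\mathbb E|T^*-F_\mu(Z^\circ)|\le C\rho_n$.

Given the data, $Z^\circ$ is centred Gaussian; call its covariance $\Gamma^\circ$. Lemmas A.3 and A.4(i) give
$$\mathbb E\,d_W^*(F_\mu(Z^\circ),T^G)\le C(\lambda\Xi^2\tau)^{1/2}\le C\rho_n .$$
With Proposition 4.1, this proves (4.2).

Two distribution functions $P,P'$ at Wasserstein distance $d$ satisfy
$$P(x)\le P'(x+y)+d/y\qquad\text{for all }x\text{ and all }y>0,\tag{A.9}$$
as one sees by integrating $P-P'$ over $[x,x+y]$. By Markov's inequality, the event $\Omega=\{d_W^*(T^*,T)\le\eta\epsilon\}$ has probability at least $1-C\epsilon$.

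(i) On $\Omega$, apply (A.9) in both directions with $y=\eta$. This gives the two bounds on $\hat q$. The lower one implies
$$\mathbb P(T\le\hat q+\eta)\ge\mathbb P\{T\le q_{1-\alpha-\epsilon}(T)\}-\mathbb P(\Omega^c)\ge1-\alpha-C\epsilon .$$

(ii) Clearly $|\hat q^\eta-\hat q|\le\eta$. The distribution function $P_\eta$ of $T+\eta U$ is continuous, and its value at each point is the expectation of an $\eta^{-1}$-Lipschitz function of $T$. The same holds for its bootstrap version. Hence $|P_\eta(\hat q^\eta)-(1-\alpha)|\le\epsilon$ on $\Omega$. The claim follows because $P_\eta(T+\eta U)$ is uniform on $[0,1]$. ∎

#### Proof of Theorem 4.2

It is enough to find $\epsilon_n$ such that
$$(\rho_n+\eta)/\epsilon_n\to0,\qquad\sup_x\mathbb P(|T^G-x|\le\epsilon_n)\to0 .\tag{A.10}$$
Indeed, by (A.9), Proposition 4.1 and (4.2), the distribution functions of $T$ and of $T^*$ then differ uniformly from that of $T^G$ by $o(1)$ and $o_p(1)$, respectively. This is the first conclusion.

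For small fixed $u>0$, it follows that $q_{1-\alpha-u}(T^G)\le\hat q\le q_{1-\alpha+u}(T^G)$ with probability tending to one. By (A.10), the coverage is then within $u+o(1)$ of $1-\alpha$. This is the second conclusion.

*Case (a).* Here $\mu_{k,l+1}-\mu_{k,l}\ge C_1\sqrt\lambda/\nu$. On the event (A.2), each row $\mu_k+Z_k$ is therefore increasing, and $T^G=\max_k\max_{j\in J}|Z_{k,j}|$.

Nazarov's inequality states that the maximum of $N$ jointly Gaussian variables with variances at least $\sigma^2$ has density at most $(\sqrt{2\log N}+2)/\sigma$ (Chernozhukov, Chetverikov and Kato 2017). So the supremum in (A.10) is at most $C\epsilon_n\sqrt\lambda+n^{-2}$. Take $\epsilon_n^2=(\rho_n+\eta)/\sqrt\lambda$.

*Case (b).* Let $x_0=(1-\epsilon_0/8)x_n^\star$. Since $h\ge1/n$, we have $R(x_0)\le\lambda+n^{\epsilon_0/4}$. By Proposition 4.2, the supremum in (A.10) is at most
$$\mathbb P(T^G\le x_0)+C\epsilon_n\lambda^{11/2}n^{\epsilon_0/2}.$$
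Take $\epsilon_n=n^{\epsilon_0/4}(\rho_n+\eta)$ and use (4.3).

For the sufficient conditions, recall that the maximum of $N\to\infty$ independent standard normal variables is $(1+o_p(1))\sqrt{2\log N}$.

*Condition (b1).* Since $n\in J$, we have $T^G\ge\max_kZ_{k,n}$. The decomposition of $V$ used above gives $Z_{k,n}=Z'_k+\underline\sigma\zeta'_k$. The $\zeta_k'$ are i.i.d. standard normal and independent of $Z'$, whose entries have bounded variances.

At the index that maximizes $\zeta'_k$, we have $Z_k'=O_p(1)$. Hence $T^G\ge(1-o_p(1))\underline\sigma\sqrt{2\log p}$. Finally, $\underline\sigma\sqrt{2\log p}\ge x_n^\star\to\infty$.

*Condition (b2).* For a single row, (A.2) holds with $\log n$ in place of $\lambda$. On that event, $f=\mu_k+Z_k$ is increasing over $I$ for large $n$.

Let $t_l$ lie in the middle third of $I$. As $\sqrt\nu M|I|/\sqrt{\log n}\to\infty$, the value $f_l$ exceeds all entries to the left of $I$ and is below all entries to its right. Thus $f_{(l)}=f_l$, and $T^G\ge Z_{k,l}$. At least $c|I|/h$ of these indices are more than $2\nu$ apart, and the corresponding $Z_{k,l}$ are independent. This gives (4.3). ∎

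#### Proof of Proposition 5.1

Take $s=\gamma=1$, $q=\log n$ and $D=C\sqrt q$. Then $\Sigma_i=1$ and $\Xi=O(\log n)$, so $\rho_n$ decays polynomially. Also $T$ and $T^G$ have the same law.

Write $t_*=h^{\kappa^2}$ and $\tau_0=\sqrt{h/b}\ge n^{-1/8}$. Let $z$ be the upper $t_*$-quantile of $N(0,1)$, and put $x_n=\bar\sigma z$. Then $x_n/x_n^\star\to\kappa$, and
$$h/(t_*\tau_0^2)=b/t_*\to0 .\tag{A.11}$$
Let $j_-=\min J$ and $j_+=\max J$. Call $l$ interior if $2h\le t_l\le1-2h$. For interior $l$, $\operatorname{Var}(X_l)=\bar\sigma^2$.

*Step 1.* Let $U_l\sim N(u_l,\sigma_l^2)$, with $U_l$ and $U_{l'}$ independent whenever $|l-l'|>2\nu$. Suppose that
$$\max_{l\text{ interior}}|\sigma_l-\bar\sigma|\le\frac{\tau_0}{\log n},\qquad\Big|\frac1n\sum_lu_l\Big|\le\frac{\tau_0}{\log n},\qquad|u|_\infty\le\tau_0\log n .\tag{A.12}$$
We claim that, uniformly over such arrays,
$$U_{(j_+)}=x_n+o_p(\tau_0),\qquad U_{(j_-)}=-x_n+o_p(\tau_0).$$

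Fix $y\ne0$, and let $N=\#\{l:U_l>x_n+y\tau_0\}$. Let $\varphi$ be the standard normal density. Since $z=O(\sqrt{\log n})$, Taylor's formula gives, uniformly over interior $l$,
$$\mathbb P(U_l>x_n+y\tau_0)=t_*-\varphi(z)\{(y\tau_0-u_l)/\bar\sigma+o(\tau_0)\}.$$
The other indices form a fraction $O(h)=o(t_*\tau_0)$. Also $t_*\le\varphi(z)\le Czt_*$ for large $n$. Hence
$$\mathbb EN/n=t_*-\varphi(z)\tau_0\{y/\bar\sigma+o(1)\}.$$
By (A.11), $\operatorname{Var}(N/n)\le C\nu\,\mathbb EN/n^2\le Cht_*=o(t_*^2\tau_0^2)$. Since $n-j_+=nt_*+O(1)$, Chebyshev's inequality proves the claim for $j_+$. The case of $j_-$ is symmetric.

*Step 2.* Taking $U=X$ gives $T=\max(X_{(j_+)},-X_{(j_-)})=x_n+o_p(\tau_0)$.

Now take $U=\check\mu+Z^*$, conditionally on the data. Condition (A.12) holds with probability tending to one, for three reasons.

- By (A.8) and Lemma A.3, the conditional standard deviations of the $Z_l^*$ differ uniformly from those of the $X_l$ by $O_p(n^{-3/16}\log^2n)$.
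- The average of $\check\mu$ is unchanged by sorting. It is centred Gaussian with variance $O(h)$.
- $|\check\mu|_\infty=O_p(\tau_0\sqrt{\log n})$.

The unsorted pilot values are centred Gaussian with variances at least $\tau_0^2/3$. They are independent at distances above $2nb$. By Chebyshev's inequality, with probability tending to one at least $n/3$ of them exceed $\tau_0/10$. On that event $\check\mu_j>\tau_0/10$ for all $j\ge3n/4$, and for such $j\in J$,
$$U_{(j)}-\check\mu_j\le x_n-\tau_0/10+o_p(\tau_0).$$
For $j<3n/4$ we have $U_{(j)}-\check\mu_j\le4n^{-1}\sum_l|U_l|+|\check\mu|_\infty=O_p(1)$, whereas $x_n\to\infty$. Negative deviations are treated symmetrically.

Hence $\hat q\le x_n-\tau_0/20$ with probability tending to one. Since $T=x_n+o_p(\tau_0)$, the coverage tends to zero when $\eta=o(\tau_0)$. ∎

### A.2 Lemmas on monotone rearrangement

**Lemma A.1.** In the proof of Proposition 4.2, $\max_kA_k\le C\lambda^3R(x)^2$ with probability at least $1-Cn^{-2}$.

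*Proof.* Write $R=R(x)$ and suppress $k$.

*Step 1: a good event.* For all real $y$,
$$\mathbb P(Z_l\le y+6\theta)\le C\,\mathbb P(Z_l\le y)+n^{-1}.\tag{A.13}$$
To see this, standardize $Z_l$, so that the shift is at most $C\lambda^{-1/2}$. If the upper point lies below $-\sqrt{2\lambda}$, the left side is at most $n^{-1}$. Otherwise, the logarithm of the normal distribution function has derivative at most $C\sqrt\lambda$ between the two points.

Consider a count $N=\#\{l:Z_l\in B_l\}$ with deterministic sets $B_l$. Group the cells by their index modulo 3. This writes $N/(4\nu)$ as three sums of independent $[0,1]$-valued variables. By Bernstein's inequality, $|N-\mathbb EN|\le\mathbb EN/2+C\nu\lambda$ outside an event of probability $6(np)^{-4}$.

We also have $\sum_l\mathbb P(Z_l>x)\le C\nu+ne^{-x^2/(2\bar\sigma^2)}\le C\nu R$. Combine these facts with (A.13) and the symmetry of $Z_l$. With probability at least $1-Cn^{-2}$, the bounds (A.2) hold and, for all $k$ and $j$,
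$$\#\{l:Z_l>x-4\theta\}\le C\nu R,\tag{A.14}$$
$$\#\{l>j:f_l\le\mu_j+x+4\theta\}\le C\,\#\{l>j:f_l\le\mu_j+x-2\theta\}+C\nu\lambda .\tag{A.15}$$
The rest of the proof is deterministic on this event.

*Step 2: high cells.* By (A.2), for every $l$,
$$\text{the cell of }l\text{ contains at least }c\nu/\lambda\text{ indices }l'\text{ with }|Z_{l'}-Z_l|\le\theta .\tag{A.16}$$
Call a cell *high* if it contains an $l$ with $Z_l>x-3\theta$. By (A.14) and (A.16), there are at most $C\lambda R$ high cells.

*Step 3: critical ranks.* Put $y_j=\mu_j+x-2\theta$, and call $j$ *critical* if $f_{(j)}>y_j$. At most $j-1$ entries of $f$ are then at or below $y_j$. Therefore
$$\#\{l>j:f_l\le y_j\}<\#\{l\le j:f_l>y_j\}.$$
The right side is thus at least one. Every $l$ counted in it satisfies $Z_l>x-2\theta+(\mu_j-\mu_l)$, with $\mu_j-\mu_l\ge0$. For critical $j$ we draw two conclusions.

(P1) Some $l\le j$ lies in a high cell and satisfies $x+\mu_j-\mu_l\le C\sqrt\lambda$. This uses (A.2).

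(P2) $\#\{l>j:f_l\le\mu_j+x+4\theta\}\le C\nu R$. This uses (A.14) and (A.15).

For critical $j$, let $\mathfrak R_j$ be the set of cells that lie entirely to the right of $j$ and contain an $l$ with $f_l<\mu_j+x+2\theta$. We claim that
$$\#\mathfrak R_j\le C\lambda R .\tag{A.17}$$
By (P1), $x\le C\sqrt\lambda$. So by (A.2), the minimum of $\mu$ on each cell of $\mathfrak R_j$ lies in $[\mu_j,\mu_j+C\sqrt\lambda]$. Since $\mu$ is monotone, it varies by more than $\theta$ on at most $C\lambda$ of these cells.

By (A.16), each remaining cell contributes at least $c\nu/\lambda$ indices to the count in (P2). This proves (A.17).

*Step 4: grouping.* By (P1), each critical $j$ either lies in a high cell, or lies to the right of a high cell $\mathcal C$ and satisfies $0\le\mu_j-\max_{\mathcal C}\mu\le C\sqrt\lambda$. The critical ranks can therefore be divided into at most $C\lambda^2R$ groups of two kinds. A group either lies in one high cell, or $\mu$ varies by at most $\theta$ on it.

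Let $l$ be active. Then there is a critical $j$ with $|f_l-\mu_j-x|<2\theta$. Let $j'$ be the largest member of the group of $j$.

- If $l\le j$, then $Z_l>x-2\theta$, so the cell of $l$ is high.
- If $j<l\le j'$, then either $l$ lies in the high cell containing the group, or $\mu_l\le\mu_j+\theta$ and so $Z_l>x-3\theta$. In both cases the cell of $l$ is high.
- If $l>j'$, then $f_l<\mu_{j'}+x+2\theta$. The cell of $l$ either contains $j'$ or belongs to $\mathfrak R_{j'}$.

By (A.17), $A_k\le C\lambda R+C\lambda^2R(1+C\lambda R)\le C\lambda^3R^2$. ∎

**Lemma A.2.** Let $\phi$ be 1-Lipschitz and $\beta>0$. There are a smooth function $H$ with bounded gradient, and weights $\pi_a(z)\ge0$ with $\sum_a\pi_a(z)=1$, such that
$$|H-\phi\circ F_\mu|\le C\lambda/\beta,\qquad\sum_{a,a'}|\partial_a\partial_{a'}H|\le C\beta,\qquad\pi_a(z+v)\le e^{6\beta|v|_\infty}\pi_a(z),$$
$$|\nabla^3H(z)[v,v',v']|\le C\beta^2\sum_a\pi_a(z)(|v_a|^3+|v_a'|^3).$$

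*Proof.* Let $\Psi(y)=(1+e^{-y})^{-1}$. It satisfies $|\Psi''|\le\Psi'$ and $|\Psi'''|\le\Psi'$. For $f\in\mathbb R^n$, define $Q=Q_j(f)$ by
$$\sum_l\Psi(\beta(Q-f_l))=j-\tfrac12 .$$
Evaluating the left side at $f_{(j)}\pm\beta^{-1}\log(2n)$ shows that $|Q-f_{(j)}|\le\beta^{-1}\log(2n)$.

The gradient of $Q$ is the probability vector $\omega$ with $\omega_l\propto\Psi'(\beta(Q-f_l))$. Hence, for the maximum norm, $Q$ is 1-Lipschitz and $\log\omega_l$ is $4\beta$-Lipschitz.

Differentiate the defining equation along a direction $v$. Put $\tilde v_l=v_l-\langle\omega,v\rangle$ and $s_l=(\Psi''/\Psi')(\beta(Q-f_l))\in[-1,1]$. We obtain
$$Q''=-\beta\sum_l\omega_ls_l\tilde v_l^2,\qquad|Q'''|\le\beta^2\sum_l\omega_l|\tilde v_l|^3+3\beta|Q''|\sum_l\omega_l|\tilde v_l| .$$
By the first identity, the absolute entries of the Hessian of $Q$ sum to at most $4\beta$. By Jensen's inequality, $|Q^{(r)}|\le C\beta^{r-1}\sum_l\omega_l|v_l|^r$ for $r=1,2,3$.

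For $\iota=(k,j,\pm)$ with $j\in J$, put $F_\iota(z)=\pm\{Q_j(\mu_k+z_k)-\mu_{k,j}\}$. Let $\omega^\iota$ be the corresponding vector $\omega$, placed in row $k$. Define
$$\bar F=\beta^{-1}\log\sum_\iota e^{\beta F_\iota},\qquad\varpi_\iota=e^{\beta(F_\iota-\bar F)},\qquad\pi=\sum_\iota\varpi_\iota\omega^\iota .$$
Then $|\bar F-F_\mu|\le C\lambda/\beta$. Since $\log\varpi_\iota$ is $2\beta$-Lipschitz, the stated bound on $\pi_a(z+v)$ holds.

Along $v$, with moments taken under $\varpi$,
$$\bar F'=\mathbb E_\varpi F_\iota',\qquad\bar F''=\mathbb E_\varpi F_\iota''+\beta\operatorname{Var}_\varpi F_\iota',$$
$$\bar F'''=\mathbb E_\varpi F_\iota'''+3\beta\operatorname{Cov}_\varpi(F_\iota'',F_\iota')+\beta^2\mathbb E_\varpi(F_\iota'-\bar F')^3 .$$
Hence the absolute Hessian entries of $\bar F$ sum to at most $6\beta$. By Hölder's inequality, $|\bar F^{(r)}|\le C\beta^{r-1}\sum_a\pi_a|v_a|^r$ for $r\le3$.

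Let $\phi_\beta$ be the convolution of $\phi$ with the $N(0,\beta^{-2})$ density. Then $|\phi_\beta-\phi|\le1/\beta$ and $|\phi_\beta^{(r)}|\le C\beta^{r-1}$ for $r=1,2,3$. Take $H=\phi_\beta\circ\bar F$. The chain rule gives the claims with $v'=v$. The general case follows from
$$6\mathcal A[v,v',v']=\mathcal A[(v+v')^{\otimes3}]+\mathcal A[(v-v')^{\otimes3}]-2\mathcal A[v^{\otimes3}],$$
which holds for every symmetric trilinear form $\mathcal A$. ∎

### A.3 Covariance estimation

**Lemma A.3.** We have $|\operatorname{Cov}(X)-\Gamma|_\infty\le CD^2(L^{-\gamma}+\tau^2)$ and $\mathbb E|\Gamma^\circ-\Gamma|_\infty\le C\Xi^2\tau$.

*Proof.* Fix $a=(k,l)$ and $a'=(k',l')$. By orthogonality, $|\operatorname{Cov}(e_{r,k},e_{r',k'})|\le\sum_d\delta(d)\delta(d+|r-r'|)$. Hence
$$\sum_{r'}(1+|r-r'|)^\gamma|\operatorname{Cov}(e_{r,k},e_{r',k'})|\le2D^2 .\tag{A.18}$$
The coefficient of this covariance in $\operatorname{Cov}(X_a,X_{a'})$ is $w_{rl}w_{r'l'}$. In $\Gamma_{aa'}$ it is $L^{-1}\sum_{i:\,r,r'\in I_i}w_{il}w_{il'}$. Both coefficients are $O(\nu^{-1})$, and both vanish unless $|r-l|\le2\nu$.

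If $L<r\le n-L$, the last sum has $(L-|r-r'|)_+$ terms. By (A.1), the two coefficients then differ by at most $C\nu^{-1}\{\min(1,|r-r'|/L)+\tau^2\}$. There are at most $2L$ other values of $r$. Summing with (A.18) proves the first bound.

Next, $\Gamma^\circ_{aa'}=\sum_ic_iS_{i,k}S_{i,k'}$ has mean $\Gamma_{aa'}$, where $c_i=w_{il}w_{il'}$ and $\sum_ic_i^2\le C/\nu$. Put $\vartheta_{ij}=L^{-1/2}\sum_{r\in I_i}\delta(r-j)$. By (A.3) and Hölder's inequality,
$$\|\mathcal P_j(S_{i,k}S_{i,k'})\|_{q/2}\le2\sqrt qD\vartheta_{ij}.$$
Each $r$ belongs to at most $2L$ windows, so the row and column sums of $(\vartheta_{ij})$ are at most $2\sqrt LD$. Rio's inequality and the Cauchy–Schwarz inequality give
$$\|\Gamma^\circ_{aa'}-\Gamma_{aa'}\|_{q/2}^2\le2q^2D^2\sum_j\Big(\sum_i|c_i|\vartheta_{ij}\Big)^2\le Cq^2D^4\tau^2 .$$
The maximum over the $(np)^2$ pairs costs a factor $(np)^{4/q}$. ∎

### A.4 A lemma on Gaussian approximation

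**Lemma A.4.** (i) If $Y,Y'$ are centred Gaussian and $|\operatorname{Cov}(Y)-\operatorname{Cov}(Y')|_\infty\le\Delta$, then $d_W(F_\mu(Y),F_\mu(Y'))\le C\sqrt{\lambda\Delta}$.

(ii) Let $Y=\sum_u\xi_u$ be a finite sum of independent centred arrays, and let $Y'\sim N(0,\operatorname{Cov}(Y))$. If $\sum_u\mathbb E(\beta|\xi_u|_\infty)^q\le1/2$, then
$$d_W(F_\mu(Y),F_\mu(Y'))\le C\Big(\frac\lambda\beta+\beta^2\max_a\sum_u\mathbb E|\xi_{u,a}|^3\Big).$$

*Proof.* Take $Y,Y'$ independent and $H$ from Lemma A.2. Put $Y_t=\sqrt t\,Y+\sqrt{1-t}\,Y'$ for $0<t<1$.

(i) Gaussian integration by parts gives $|\frac d{dt}\mathbb EH(Y_t)|\le C\beta\Delta$. So the distance is at most $C(\lambda/\beta+\beta\Delta)$. Optimize over $\beta$.

(ii) Let the $\xi_u'$ be independent copies of the $\xi_u$, and put $Y_t^u=Y_t-\sqrt t\,\xi_u$. Integration by parts in $Y'$ gives
$$2\frac d{dt}\mathbb EH(Y_t)=\sum_u\mathbb E\big\{t^{-1/2}\nabla H(Y_t)[\xi_u]-\nabla^2H(Y_t)[\xi_u',\xi_u']\big\}.$$
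Expand the $u$-th term around $Y_t^u$, which is independent of $(\xi_u,\xi_u')$. The first-order term has mean zero, and the second-order terms cancel. The remainder is at most
$$C\beta^2\int_0^1\mathbb E\sum_a\pi_a(Y_t^u+y\sqrt t\,\xi_u)\big(|\xi_{u,a}|^3+|\xi'_{u,a}|^3\big)\,dy .$$

On $\{\beta|\xi_u|_\infty\le1\}$, the weight is at most $e^6\pi_a(Y_t^u)$. On the complement, $M_u=\max(|\xi_u|_\infty,|\xi_u'|_\infty)$ exceeds $1/\beta$, so the sum over $a$ is at most $2M_u^3\le2\beta^{-3}(\beta M_u)^q$. The remainder is therefore at most
$$C\beta^2\sum_a\mathbb E\pi_a(Y_t^u)\,\mathbb E|\xi_{u,a}|^3+C\beta^{-1}\mathbb E(\beta|\xi_u|_\infty)^q .$$

By Markov's inequality, $\mathbb P(\beta|\xi_u|_\infty\le1)\ge1/2$. Independence then gives $\mathbb E\pi_a(Y_t^u)\le2e^6\,\mathbb E\pi_a(Y_t)$. Now sum over $u$, use $\sum_a\pi_a=1$, integrate over $t$, and add the smoothing error $C\lambda/\beta$. ∎
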